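# Maximality of Monotone Operators on Subspaces of a General Banach Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that every maximal monotone operator on a Banach space has maximal monotone compressions to a rich family of separable subspaces, with no qualification assumption. Maximality of a given sum, type (D) and type (FPV) are all decided on such a family. The property of satisfying Rockafellar's sum theorem with every partner behaves differently. There is a cardinal $\lambda$ such that this property always descends to some subspace of density at most $\lambda$ through any two given points if and only if an $\omega_1$-strongly compact cardinal exists.

*Mathematics Subject Classification:* 47H05, 46B26, 46N10, 03E55.

*Keywords and Phrases:* Maximal monotone operators, Fitzpatrick function, separable reduction, sum theorem, strongly compact cardinals.

## 1 Introduction

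Rockafellar proved in [19] that in a reflexive space the sum of two maximal monotone operators $T$ and $M$ is maximal as soon as
$$\operatorname{dom}T\cap\operatorname{int}\operatorname{dom}M\neq\emptyset. \tag{1}$$
Whether reflexivity can be dropped remained open until Yang [23] gave counterexamples on $c_0$ and $\ell^1$. Boţ [6] simplified the construction and exhibited a domain with nonconvex closure. Outside reflexive spaces, then, maximality of a sum depends on the particular operators, and one wants to know how it can be detected.

Eberhard and Borwein [10] proposed to detect it on small subspaces. If $A:Y\to X$ is the inclusion of a subspace, the *compression* of $T$ to $Y$ is $T_Y:=A^*TA$. Their plan was to show that the compressions of a sum to a covering family of finite-dimensional subspaces are maximal, and then to return to $X$. The sum theorem announced in [10] is refuted by [23], and the finite-dimensional step fails already for a normal cone (Example 3). The general theorems that make a compression maximal, such as those in [3, 5], require a qualification assumption linking $Y$ to the domain. This leaves the question underlying [10]: on how small a subspace can maximality be seen?

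We answer this question for a single operator, for a single sum, and for the sum theorem as a whole. Theorem 11 shows that the reduction sought in [10] is valid in every Banach space, with no qualification assumption, once finite-dimensional subspaces are replaced by separable ones. For each maximal monotone $T$ there is a rich family of separable subspaces $Y$ on which $T_Y$ is maximal, and each such $Y$ carries a *linear* isometric extension operator $E:Y^*\to X^*$ with
$$y^*\in T_Y(y)\iff Ey^*\in T(y).$$
Moreover $T_Y$ is of type (D), or of type (FPV), exactly when $T$ is. Corollary 12 gives the same reduction for maximality of a given sum. These statements have content only when $X$ is nonseparable.

Say that $T$ has *property (R)* if $T+M$ is maximal for every maximal monotone $M$ satisfying (1). One might expect (R) to reduce to separable subspaces as well. It does not, and no bound on the density below the first measurable cardinal suffices (Theorem 18). By Theorem 21 and Corollary 22, a bound valid for all spaces and operators exists precisely when there is an $\omega_1$-strongly compact cardinal.

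Several ingredients come from earlier work. Rich families are due to Borwein and Moors [4]; see [8, 9] for separable reduction elsewhere in nonsmooth analysis. Linear extension operators for suitable small subspaces were obtained by Heinrich and Mankiewicz [13] and by Sims and Yost [21], following an idea of Lindenstrauss. We adapt their method so that the extension respects a given graph. Our examples use the mechanism of [23, 6], which is built from copies of the operator of Bueno and Svaiter [7]. Connected metric spaces whose separable parts are disconnected appear in [2], and the link between sequential continuity and large cardinals goes back to Mazur [17].

## 2 Notation and Preliminaries

All Banach spaces are real, and operators $T:X\rightrightarrows X^*$ are identified with their graphs. For $z=(x,x^*)$ put
$$q(z):=\langle x,x^*\rangle,\qquad \|z\|^2:=\|x\|^2+\|x^*\|^2,\qquad \Delta(z):=\tfrac12\|z\|^2+q(z)\ge0 .$$
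A point $z$ is *monotonically related* to $T$ if $q(z-w)\ge0$ for all $w\in T$. The operator $T$ is *monotone* if each of its points is related to it, and *maximal* if in addition it contains every related point. A maximal monotone $T$ contains $(x,x^*)$ whenever $x_k\to x$ in norm and $x^*$ is a weak\* cluster point of a bounded sequence $x_k^*\in T(x_k)$. The normal cone operator $N_C$ of a nonempty closed convex set $C$ is maximal monotone.

For a closed subspace $Y$,
$$T_Y=\{(y,x^*|_Y)\mid (y,x^*)\in T,\ y\in Y\}\subseteq Y\times Y^*.$$
Clearly $\operatorname{dom}T_Y=Y\cap\operatorname{dom}T$ and $(T+M)_Y=T_Y+M_Y$, and $T_Y$ is monotone if $T$ is.

A family of closed separable subspaces is *rich* if every countable subset of $X$ lies in a member, and the closure of the union of an increasing sequence of members is a member. The intersection of two rich families is rich [4].

Filters are proper, and ultrafilters may be principal. A filter is *$\kappa$-complete* if it is closed under intersections of fewer than $\kappa$ sets. A cardinal $\kappa$ is *$\omega_1$-strongly compact* if every $\kappa$-complete filter, on any set, is contained in a countably complete ultrafilter [1]. Every strongly compact cardinal has this property, and the property passes to larger cardinals. The least cardinal carrying a nonprincipal countably complete ultrafilter, if there is one, is measurable and in particular inaccessible [14, Chapter 10].

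### 2.1 Fitzpatrick Functions and Classes of Operators

The Fitzpatrick function [11] of $T$ is the convex function
$$\mathcal F_T(z):=q(z)-\inf_{w\in T}q(z-w).$$

**Definition 1** Let $T$ be maximal monotone on $X$.

1. $T$ is of *type (FPV)* if, for each open convex $U$ meeting $\operatorname{dom}T$, every point of $U\times X^*$ that is related to $T\cap(U\times X^*)$ belongs to $T$.
2. $T$ is of *type (NI)* if $\inf_{(u,u^*)\in T}\langle x^{**}-u,x^*-u^*\rangle\le0$ for all $(x^{**},x^*)\in X^{**}\times X^*$.
3. $T$ has *property (R)* if $T+M$ is maximal for every maximal monotone $M$ satisfying (1).

Type (NI) coincides with Gossez's type (D) [12] by [15], and we use the two names interchangeably. We shall quote the following results; see also [20].

**Theorem 2** *Let $T$ and $M$ be maximal monotone on a Banach space $X$.*

1. *([18]) If $C:=\operatorname{int}\operatorname{dom}M\ne\emptyset$, then $C$ is convex, $\operatorname{dom}M\subseteq\overline C$, and $M$ is locally bounded on $C$.*
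2. *([22]) If (1) holds and $\mathcal F_{T+M}\ge q$ on $X\times X^*$, then $T+M$ is maximal.*
3. *([3]; also a case of [5]) If a finite-dimensional subspace $G$ meets $\operatorname{int}\operatorname{dom}M$, then $M_G$ is maximal.*
4. *([16]) $T$ is of type (NI) if and only if $\inf_{w\in T}\Delta(w-z)=0$ for every $z\in X\times X^*$.*

Since type (NI) does not involve the norm, part 4 may be used with any equivalent norm. Without an interior point, part 3 fails in every infinite-dimensional space, even if $G$ may be enlarged.

**Example 3** Let $(e_n)$ be a linearly independent null sequence in $X$. Let $C$ be the compact set $\overline{\operatorname{co}}\{\pm e_n\}$ and let $T=N_C$. By Baire's theorem there is $x\in\overline{\operatorname{span}}\,C\setminus\operatorname{span}C$. Then $T_G$ is not maximal for any finite-dimensional $G$ containing $x$.

Indeed, choose $g^*\in G^*$ vanishing on $G\cap\operatorname{span}C$ with $\langle x,g^*\rangle=1$. Since $(0,0)\in T_G$ and $g^*$ vanishes on $\operatorname{dom}T_G$, the point $(0,g^*)$ is related to $T_G$. It is not in $T_G$, because every element of $N_C(0)$ vanishes at $x$.

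### 2.2 Plan of the Paper and of the Proofs

1. Section 3 constructs subspaces $Y$ over which every finite configuration in $X\times X^*$ can be imitated. Limits of the imitations define $E$.
2. In Section 4, $E$ carries points related to $T_Y$ to points related to $T$, which gives maximality. Type (D) needs more work, because imitations approximate the dual variable only in the weak\* sense. A renorming forces approximate minimizers of $\Delta$ close to $Y$, and an iteration then moves them into $Y$.
3. Section 5 derives (R) from a connectedness property of the domain and a local condition on the graph. It also constructs operators whose domains encode a given filter.
4. Section 6 shows that on a small subspace such a domain is split by a hyperplane. Conversely, a countably complete ultrafilter assembles failures of (R) on subspaces into a failure on $X$.

## 3 Some Topological Tools

Fix a sequence of arbitrary functions $\varphi_k:X\times X^*\to\mathbb R$. Let $\mathbf w=(w_1,\dots,w_n)$ with $w_i=(x_i,x_i^*)\in X\times X^*$, and let $\mathbf v=(v_1,\dots,v_n)\in X^n$. Write $\theta(\mathbf w,\mathbf v)$ for the finite list of real numbers
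$$\varphi_k(w_i),\quad q(w_i),\quad\|x_i^*\|,\quad\|x_i-v_k\|,\quad\langle v_k,x_i^*\rangle,\quad\|x_i+x_j-x_k\|\qquad(i,j,k\le n).$$

**Definition 4** A closed subspace $Y$ *serves* $\mathbf v\in X^n$ if the set $\{\theta(\mathbf w,\mathbf v)\mid\mathbf w\in(Y\times X^*)^n\}$ is dense in $\{\theta(\mathbf w,\mathbf v)\mid\mathbf w\in(X\times X^*)^n\}$. It is *reflecting* if it serves every $\mathbf v\in Y^n$, for every $n$. We say that $Y$ *reflects* an operator $T$ if it is reflecting and one of the $\varphi_k$ equals $1$ on $T$ and $0$ elsewhere.

**Lemma 5** *Let $\lambda$ be an infinite cardinal.*

1. *Every subset of $X$ of cardinality at most $\lambda$ lies in a reflecting subspace of density at most $\lambda$.*
2. *The closure of the union of a nonempty chain of reflecting subspaces is reflecting.*

*In particular, the separable reflecting subspaces containing a given countable set form a rich family.*

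**Proof.** Moving each $v_k$ by at most $\delta$ changes each entry of $\theta(\mathbf w,\mathbf v)$ by at most $\delta\max\{1,\|x_1^*\|,\dots,\|x_n^*\|\}$, and the norms $\|x_i^*\|$ are themselves entries. Hence the tuples served by $Y$ form a closed subset of $X^n$. They remain served when $Y$ is enlarged. This proves part 2.

Subsets of Euclidean space are separable. So for each $\mathbf v$ there is a countable set $N(\mathbf v)\subseteq X$ such that every closed subspace containing $N(\mathbf v)$ serves $\mathbf v$. In countably many steps, close the given set under rational linear combinations and under $\mathbf v\mapsto N(\mathbf v)$. The norm closure of the result satisfies part 1. ∎

**Proposition 6** *Suppose $Y$ is reflecting. Then there are a directed set, an ultrafilter $\mathcal U$ containing its tails, and for each $w=(x,x^*)\in X\times X^*$ a net $w_\alpha=(x_\alpha,x_\alpha^*)$ in $Y\times X^*$ on this directed set, such that for all $k$ and all $y\in Y$*
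$$\begin{gathered}\varphi_k(w_\alpha)\to\varphi_k(w),\qquad q(w_\alpha)\to q(w),\qquad\|x_\alpha^*\|\to\|x^*\|,\\ \|x_\alpha-y\|\to\|x-y\|,\qquad\langle y,x_\alpha^*\rangle\to\langle y,x^*\rangle.\end{gathered}\tag{2}$$
*Moreover there is a linear isometry $E:Y^*\to X^*$ with $(Ey^*)|_Y=y^*$ and*
$$\langle x,Ey^*\rangle=\lim_{\mathcal U}\langle x_\alpha,y^*\rangle\qquad\text{for all }w\text{ and all }y^*\in Y^*. \tag{3}$$

**Proof.** The indices are the triples $\alpha=(W,V,m)$, where $W\subseteq X\times X^*$ and $V\subseteq Y$ are finite and $m\in\mathbb N$, with the natural order. List $W$ and $V$ as tuples $\mathbf w,\mathbf v$ of a common length $n\ge m$, padding with zeros. Choose a tuple in $(Y\times X^*)^n$ whose list is within $1/m$ of $\theta(\mathbf w,\mathbf v)$ in each entry. This defines $w_\alpha$ for $w\in W$; put $w_\alpha=0$ otherwise. Then (2) holds. Also, if $w+w'=w''$ then $\|x_\alpha+x_\alpha'-x_\alpha''\|\to0$.

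Fix $y^*\in Y^*$ and let $\ell(w)$ be the limit in (3). It exists because $\|x_\alpha\|\to\|x\|$. The function $\ell$ is additive and $|\ell(w)|\le\|x\|\|y^*\|$. It therefore depends only on $x$ and defines a functional $Ey^*\in X^*$ of norm at most $\|y^*\|$. If $x\in Y$ then $x_\alpha\to x$ by (2), so $Ey^*$ extends $y^*$. Linearity of $E$ is clear. ∎

For $z=(y,y^*)\in Y\times Y^*$ we write $\hat z:=(y,Ey^*)$. The map $z\mapsto\hat z$ is linear and preserves the norm, $q$ and $\Delta$. Expanding the products and using (2) and (3) gives
$$q(\hat z-w)=\lim_{\mathcal U}\ \langle y-x_\alpha,\ y^*-x_\alpha^*|_Y\rangle. \tag{4}$$
If $Y$ reflects $T$ and $w\in T$, then $w_\alpha\in T$ eventually, and so $(x_\alpha,x_\alpha^*|_Y)\in T_Y$ eventually.

## 4 Conditions for Maximality on a Subspace

We begin with the consequences of (4). Formula (5) identifies the Fitzpatrick function of the compression with the marginal function used in [10].

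**Proposition 7** *Suppose $Y$ reflects the monotone operator $T$. Then $\overline{\operatorname{dom}T_Y}=Y\cap\overline{\operatorname{dom}T}$ and*
$$\mathcal F_{T_Y}(y,y^*)=\mathcal F_T(y,Ey^*)=\min\{\mathcal F_T(y,x^*)\mid x^*|_Y=y^*\}. \tag{5}$$
*If $T$ is maximal, then $T_Y$ is maximal and $T_Y=\{z\mid\hat z\in T\}$. If $T$ is of type (FPV), so is $T_Y$.*

**Proof.** By (2), each $y\in Y$ has the same distance from $\operatorname{dom}T$ as from $\operatorname{dom}T_Y$. This gives the first claim.

The inequality $\mathcal F_{T_Y}(y,y^*)\le\mathcal F_T(y,x^*)$ holds for every extension $x^*$ of $y^*$ by definition. By (4) we also have $\mathcal F_T(\hat z)\le\mathcal F_{T_Y}(z)$, and (5) follows.

Suppose $T$ is maximal and $z$ is related to $T_Y$. By (4), $\hat z$ is related to $T$. Hence $\hat z\in T$ and so $z\in T_Y$. This proves maximality and the formula for $T_Y$.

Finally suppose $T$ is of type (FPV). Let $U\subseteq Y$ be open and convex, let $y_0\in U\cap\operatorname{dom}T_Y$, and let $z=(y,y^*)\in U\times Y^*$ be related to $T_Y\cap(U\times Y^*)$. For small $\varepsilon>0$, the open $\varepsilon$-neighbourhood $U'$ of the segment $[y,y_0]$ in $X$ satisfies $U'\cap Y\subseteq U$. If $w\in T\cap(U'\times X^*)$, then $x_\alpha\in U$ eventually by (2), so $q(\hat z-w)\ge0$ by (4). Hence $\hat z\in T$ and $z\in T_Y$. ∎

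We turn to type (D). The next inequality is what keeps approximate minimizers near $Y$.

**Lemma 8** *Suppose $T$ is of type (D) and $Y$ reflects $T$. Then*
$$\langle x,E(x^*|_Y)\rangle\le\langle x,x^*\rangle\qquad\text{for all }(x,x^*)\in T.$$

**Proof.** Let $w=(x,x^*)\in T$. The nets $x_\alpha$ and $x_\alpha^*$ are eventually bounded, so they have weak\* limits $\xi\in X^{**}$ and $\eta\in X^*$ along $\mathcal U$. By (2) we have $\eta|_Y=x^*|_Y$, and so (3) gives $\langle\xi,\eta\rangle=\langle x,E(x^*|_Y)\rangle$. For $(u,u^*)\in T$, monotonicity yields
$$0\le\lim_{\mathcal U}\langle x_\alpha-u,x_\alpha^*-u^*\rangle=\langle\xi-u,\eta-u^*\rangle+q(w)-\langle\xi,\eta\rangle .$$
Take the infimum over $(u,u^*)\in T$ and use type (NI). ∎

**Lemma 9** *Suppose $T$ is of type (D) and $Y$ reflects $T$. For each $z=(y,y^*)\in Y\times Y^*$ there is a constant $c(z)$ with the following property. For every $\delta>0$ there are $(x,x^*)\in T$ and $y'\in Y$ such that $z':=(y',x^*|_Y)$ satisfies*
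$$\|z'\|\le c(z),\qquad\Delta(z'-z)\le\delta,\qquad(1+\|x^*\|)\|x-y'\|\le\delta,$$
$$\|x^*\|\le\|y^*\|+2\|z'-z\|+2 .$$

**Proof.** Renorm $X$ by $|x|^2:=\|x\|^2+d(x,Y)^2$ and let $|\cdot|_*$ be the dual norm. The two norms agree on $Y$, and $\|\cdot\|\le\sqrt2\,|\cdot|_*$ on $X^*$. For $0<\varepsilon\le1$, Theorem 2(4) provides $w=(x,x^*)\in T$ with
$$\tfrac12\|x-y\|^2+\tfrac12d(x,Y)^2+\tfrac12|x^*-Ey^*|_*^2+q(w-\hat z)\le\varepsilon. \tag{6}$$
Monotonicity against one fixed point of $T$ gives $q(w-\hat z)\ge-c(1+\|w\|)$ on $T$, for some constant $c$. So the points $w$ in (6) remain bounded as $\varepsilon\downarrow0$.

Put $v^*:=x^*|_Y-y^*$. The functional $x^*-E(x^*|_Y)$ vanishes at $y$, so Lemma 8 gives
$$q(w-\hat z)\ge\langle x-y,Ev^*\rangle\ge-\tfrac12\|x-y\|^2-\tfrac12\|v^*\|^2 .$$
Inserting this in (6),
$$d(x,Y)^2+\big(|x^*-Ey^*|_*^2-\|v^*\|^2\big)\le2\varepsilon .$$
The bracket is nonnegative, because $x^*-Ey^*$ extends $v^*$. Consequently
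$$d(x,Y)\le\sqrt{2\varepsilon}\qquad\text{and}\qquad\|x^*-Ey^*\|\le\sqrt2\,\|v^*\|+2\sqrt\varepsilon .$$
The second estimate gives the last inequality of the lemma. Choose $y'\in Y$ with $\|x-y'\|\le2\sqrt\varepsilon$. Since $w$ is bounded, so is $z'$, and (6) gives $\Delta(z'-z)\le\varepsilon+O(\sqrt\varepsilon)$. Now take $\varepsilon$ small. ∎

**Proposition 10** *Suppose $T$ is of type (D) and $Y$ reflects $T$. Then $T_Y$ is of type (D).*

**Proof.** By Proposition 7, $T_Y$ is maximal. Fix $z_0\in Y\times Y^*$ and $\delta_1\in(0,1]$. For $k\ge1$ apply Lemma 9 to $z_{k-1}$ and $\delta_k$, obtaining $(x_k,x_k^*)\in T$ and $z_k=(y_k,y_k^*)$, and set
$$\delta_{k+1}:=\frac{\delta_k}{4(1+\|x_k^*\|)} .$$
For $k\ge1$ put $r_k:=\|z_{k+1}-z_k\|$. Then
$$\|x_{k+1}^*\|\le\|y_k^*\|+2r_k+2\le\|x_k^*\|+2r_k+2 . \tag{7}$$
Since $\langle x_{k+1}-x_k,x_{k+1}^*-x_k^*\rangle\ge0$, we get
$$q(z_{k+1}-z_k)\ge-\big(\|x_k-y_k\|+\|x_{k+1}-y_{k+1}\|\big)\big(\|x_k^*\|+\|x_{k+1}^*\|\big)\ge-4\delta_k(1+r_k).$$
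Together with $\Delta(z_{k+1}-z_k)\le\delta_k$ this gives $\frac12r_k^2\le5\delta_k+4\delta_kr_k$, and so $r_k\le10\sqrt{\delta_k}$. Thus $z_k$ converges in norm to some $z_\infty=(y_\infty,y_\infty^*)$ with $\|z_\infty-z_1\|\le20\sqrt{\delta_1}$.

We have $x_k\to y_\infty$, and $(x_k^*)$ is bounded by the first inequality in (7). Any weak\* cluster point of $(x_k^*)$ lies in $T(y_\infty)$ and extends $y_\infty^*$. Hence $z_\infty\in T_Y$.

Finally, $\|z_1\|\le c(z_0)$ and $\Delta(z_1-z_0)\le\delta_1$, and $\Delta$ is uniformly continuous on bounded sets. So $\Delta(z_\infty-z_0)\to0$ as $\delta_1\downarrow0$, and Theorem 2(4) applies. ∎

We can now state the first main result. Its hypothesis on values holds for maximal monotone operators, whose values are weak\* closed, and hence for all finite sums of them.

**Theorem 11 (Separable Reduction)** *Suppose we are given countably many monotone operators on a Banach space $X$, each with weak\* $\sigma$-compact values. Then there is a rich family $\mathcal R$, and for each $Y\in\mathcal R$ a linear isometric extension operator $E:Y^*\to X^*$, such that the following hold for each given operator $T$ and each $Y\in\mathcal R$.*

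1. *Formula (5) holds.*
2. *$T$ is maximal if and only if $T_Y$ is. In that case $y^*\in T_Y(y)$ if and only if $Ey^*\in T(y)$.*
3. *$\overline{\operatorname{dom}T}$ is convex if and only if $\overline{\operatorname{dom}T_Y}$ is.*
4. *When $T$ is maximal, it is of type (FPV) if and only if $T_Y$ is, and of type (D) if and only if $T_Y$ is.*

**Proof.** We choose a sequence $(\varphi_k)$ containing the characteristic functions of the given graphs, and a countable set $N\subseteq X$. The family $\mathcal R$ will consist of the separable reflecting subspaces containing $N$. By Lemma 5 and Propositions 7 and 10, it remains to arrange that each property which fails for $T$ also fails for $T_Y$.

Suppose $T$ is not maximal, and let $(x_0,x_0^*)\notin T$ be related to $T$. Write $T(x_0)=\bigcup_nK_n$ with $K_n$ weak\* compact. By compactness there is a finite subset of $X$ on which no element of $K_n$ agrees with $x_0^*$. Put these finite sets and $x_0$ into $N$. Then $(x_0,x_0^*|_Y)$ is related to $T_Y$ and does not belong to it.

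Suppose $\overline{\operatorname{dom}T}$ is not convex. Put into $N$ two points of $\operatorname{dom}T$ whose midpoint lies outside $\overline{\operatorname{dom}T}$.

Suppose $T$ is maximal but not of type (FPV), as witnessed by $U$ and $z_0=(x_0,x_0^*)$. There is $(u,u^*)\in T$ with $\langle x_0-u,x_0^*-u^*\rangle<0$. Put $x_0$, $u$ and a point of $U\cap\operatorname{dom}T$ into $N$. Then $U\cap Y$ and $(x_0,x_0^*|_Y)$ witness the failure for $T_Y$.

Suppose $T$ is maximal but not of type (D). Then $\inf_{w\in T}\Delta(w-z_0)>0$ for some $z_0=(x_0,x_0^*)$. Put $x_0$ into $N$ and include $(x,x^*)\mapsto\langle x,x_0^*\rangle$ among the $\varphi_k$. By (2) and (3), $E(x_0^*|_Y)=x_0^*$. For $z\in T_Y$ we therefore have $\hat z\in T$ and
$$\Delta\big(z-(x_0,x_0^*|_Y)\big)=\Delta(\hat z-z_0).$$
This is bounded away from zero, so $T_Y$ is not of type (D). ∎

**Corollary 12 (Sums)** *Suppose $T$ and $M$ are maximal monotone on a Banach space. There is a rich family of subspaces $Y$ such that $T_Y$ and $M_Y$ are maximal, and $T_Y+M_Y$ is maximal if and only if $T+M$ is. Consequently, if $T_Y$ has property (R) for all $Y$ in some rich family, then $T$ has property (R).*

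**Proof.** Apply Theorem 11 to $T$, $M$ and $T+M$. For the last claim, let $M$ satisfy (1) and take a subspace that belongs to both rich families and contains a point of the set in (1). ∎

The rest of the paper concerns the converse of the last assertion.

## 5 Some Properties of Operators with Dense Domain

**Definition 13** A subset $D$ of a nonzero Banach space is *crossing* if $D\cap U\cap\partial C\ne\emptyset$ whenever $C$ and $U$ are open convex sets with $\emptyset\ne C\subsetneq U$.

A crossing set is dense, and it meets the boundary of each open convex set in a dense subset of that boundary. We use repeatedly that $C=\operatorname{int}\overline C$ when $C$ is open and convex.

**Lemma 14** *Let $A:X\to W$ be a bounded linear surjection between Banach spaces and let $D\subseteq W$ be crossing. Suppose $D'\subseteq X$, and $D'\cap A^{-1}(w)$ is convex and dense in $A^{-1}(w)$ for each $w\in D$. Then $D'$ is crossing.*

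**Proof.** Suppose $D'\cap U\cap\partial C=\emptyset$, with $C,U$ as in Definition 13. Put $U_w:=U\cap A^{-1}(w)$.

If $w\in D\cap A(C)$, the convex set $D'\cap U_w$ meets $C$ and misses $\partial C$. So it lies in $C$, and by density $U_w\subseteq\overline C$. Since $A$ is open and $D$ is dense, it follows that
$$U\cap A^{-1}\big(\overline{A(C)}\big)\subseteq\overline C .$$
As $U\not\subseteq\overline C$, the open convex set $A(C)$ is a proper subset of $A(U)$. Choose $w\in D\cap A(U)\cap\partial A(C)$. The nonempty set $D'\cap U_w$ then lies in $\overline C$ and misses $C$, a contradiction. ∎

For a filter $\mathcal G$ on a set $I$, define
$$D_{\mathcal G}:=\{w\in\ell^\infty(I)\mid\{i\mid w(i)\ne0\}\in\mathcal G\}.$$

**Lemma 15** *If $\mathcal G$ is contained in no countably complete ultrafilter, then $D_{\mathcal G}$ is crossing.*

**Proof.** Suppose $D_{\mathcal G}\cap U\cap\partial C=\emptyset$. Let $B=\prod_i[l_i,r_i]\subseteq U$ be a closed ball centred on $\partial C$. Functions without zeros are dense, so there are such functions $w^0\in B\cap C$ and $w^1\in B\setminus\overline C$. After changing the signs of some coordinates we may assume $w^0>0$. Then $r_i>0$ for all $i$. Put $I_0:=\{i\mid l_i<0\}$.

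For $S\subseteq I_0$, let $O_S$ consist of those $w\in B$ which, on some set belonging to $\mathcal G$, are negative at the points of $S$ and positive at the other points. This is a convex subset of $D_{\mathcal G}\cap U$, so it either lies in $C$ or misses $\overline C$. Let
$$\mathcal I:=\{S\subseteq I_0\mid O_S\subseteq C\}.$$
The points $w^0$ and $w^1$ show that $\emptyset\in\mathcal I$ and that some subset of $I_0$ is not in $\mathcal I$.

For $g:I_0\to[-1,1]$ define $w_g\in B$ by $w_g(i)=g(i)\min\{-l_i,r_i\}$ on $I_0$ and $w_g(i)=r_i$ elsewhere. The map $g\mapsto w_g$ is affine and norm continuous. If $g$ has no zeros then $w_g\in O_{\{g<0\}}$.

*The family $\mathcal I$ is an ideal.* Let $S'\subseteq S\in\mathcal I$. Take $g$ equal to $-1$ on $S'$, to $-\frac14$ on $S\setminus S'$ and to $1$ elsewhere, and take $g'\equiv\frac12$. Then $w_g,w_{g'}\in C$, while $(g+g')/2$ has no zeros and is negative exactly on $S'$. By convexity $S'\in\mathcal I$. For $S,S'\in\mathcal I$, average in the same way the two functions that equal $-1$ on $S$, respectively on $S'$, and $\frac12$ elsewhere. This gives $S\cup S'\in\mathcal I$.

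*If $1_{S_n}\to1_S$ pointwise, then for large $n$ we have $S_n\in\mathcal I$ if and only if $S\in\mathcal I$.* Choose integers $m(i)\ge1$ with $1_{S_n}(i)=1_S(i)$ for $n\ge m(i)$. Put $g_n:=(1-2\cdot1_{S_n})/m$ and $g:=(1-2\cdot1_S)/m$. Then $\|g_n-g\|_\infty\le2/n$, and the claim follows because $w_g\notin\partial C$.

Thus $\mathcal I$ is closed under countable unions, and there is no infinite disjoint sequence of subsets of $I_0$ outside $\mathcal I$. By the latter fact, some $S\subseteq I_0$ outside $\mathcal I$ cannot be split into two disjoint sets outside $\mathcal I$. Then
$$\{R\subseteq I\mid S\setminus R\in\mathcal I\}$$
is a countably complete ultrafilter. It contains $\mathcal G$, since $O_{S\setminus R}=O_\emptyset$ for $R\in\mathcal G$. This is a contradiction. ∎

Next we give a sufficient condition for (R). The interior case of its proof is the usual local boundedness argument, as in Yao [24].

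**Proposition 16** *Suppose $T$ is maximal monotone, $\operatorname{dom}T$ is crossing, and*
$$\forall p\in X\ \ \forall\varepsilon>0\ \ \exists(x,x^*)\in T:\quad\|x-p\|<\varepsilon,\quad\langle x-p,x^*\rangle<\varepsilon. \tag{8}$$
*Then $T$ has property (R).*

**Proof.** Let $M$ be maximal monotone and satisfy (1). Put $C:=\operatorname{int}\operatorname{dom}M$ and choose $w_0=(y_0,y_0^*)\in T+M$ with $y_0\in C$. By Theorem 2(2) it suffices to exclude a point $z=(p,p^*)$ with $\mathcal F_{T+M}(z)<q(z)$, that is, with
$$\inf_{w\in T+M}q(z-w)>0. \tag{9}$$
Since $\mathcal F_{T+M}$ is convex and finite at $w_0$, the same strict inequality holds at $z+t(w_0-z)$ for small $t>0$. So we may assume $p\notin\partial C$.

If $p\in C$, then $M$ is nonempty-valued and bounded near $p$, and (8) contradicts (9).

Suppose $p\notin\overline C$. The union of the open segments joining $p$ to points of $C$ is an open set that meets $\partial C$. As $\operatorname{dom}T$ is crossing, there are $y\in\operatorname{dom}T\cap\partial C$, $c\in C$ and $s>0$ with
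$$p-y=s(y-c).$$
A nonzero $n^*\in N_{\overline C}(y)$ then has $\langle p-y,n^*\rangle>0$. If $y\in\operatorname{dom}M$, maximality gives $M(y)+\mathbb R_+n^*\subseteq M(y)$, contrary to (9). Hence $y\notin\operatorname{dom}M$.

Fix $\mu\in(0,1)$ with $(1-\mu)y_0+\mu p\in C$. For $0<t<1$ the point
$$x_t:=(1-t)y+t(1-\mu)y_0+t\mu p$$
lies in $C$. By (8) there is $(y_t,a_t^*)\in T$ with $y_t\in C$, $\|y_t-x_t\|\le t$ and
$$(1-t)\langle y_t-y,a_t^*\rangle+t(1-\mu)\langle y_t-y_0,a_t^*\rangle+t\mu\langle y_t-p,a_t^*\rangle=\langle y_t-x_t,a_t^*\rangle\le t .$$
We have $\|y_t-y\|=O(t)$ and $y,y_0\in\operatorname{dom}T$. So monotonicity of $T$ bounds each of the first two terms below by $-O(t)$. It follows that $\langle y_t-p,a_t^*\rangle$ is bounded above as $t\downarrow0$.

Choose $m_t^*\in M(y_t)$. Since $y_t\to y\notin\operatorname{dom}M$, we have $\|m_t^*\|\to\infty$. The operator $M$ is bounded on a ball of some radius $r>0$ about $c$ inside $C$, so monotonicity gives
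$$\langle y_t-c,m_t^*\rangle\ge r\|m_t^*\|-O(1).$$
Now $p-y_t=s(y_t-c)+(1+s)(y-y_t)$, and therefore $\langle p-y_t,m_t^*\rangle\to+\infty$. Thus $\langle y_t-p,a_t^*+m_t^*-p^*\rangle\to-\infty$, again contrary to (9). ∎

We now lift an arbitrary crossing set to the domain of such an operator, in a way that prevents a small subspace from seeing much of it.

**Proposition 17** *Suppose $D$ is a crossing subset of a Banach space $W$. Then there are a Banach space $X$, a bounded linear surjection $A:X\to W$, and a maximal monotone operator $T$ on $X$ with property (R), such that $A(\operatorname{dom}T)=D$ and*
$$|A(Y\cap\operatorname{dom}T)|\le\lambda \tag{10}$$
*whenever $\lambda$ is infinite and $Y\subseteq X$ is a closed subspace of density at most $\lambda$.*

**Proof.** *Step 1: an $F_\sigma$ lifting of $D$.* Take a bounded linear surjection $Q:\ell^1(\Gamma)\to W$. Put $D_1:=Q^{-1}(D)$ and $H:=\ell^2(D_1\times\mathbb N)$. The set
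$$B_0:=\Big\{h\in H\ \Big|\ \sum_{d,n}n^2h(d,n)^2\le1\Big\}$$
is closed and absolutely convex, and it spans a dense subspace $H_0$. For $d\in D_1$ define $a_d\in H$ by $a_d(d,n)=1/n$, with all other rows zero. Then $a_d\notin H_0$, and the distance $\rho_k$ from $a_d$ to $kB_0$ is positive and independent of $d$.

In $V:=\ell^1(\Gamma)\oplus H$ put
$$Z_k:=\bigcup_{d\in D_1}\{d\}\times(a_d+kB_0),\qquad D_2:=\bigcup_{k\ge1}Z_k=\bigcup_{d\in D_1}\{d\}\times(a_d+H_0).$$
By Lemma 14, first $D_1$ and then $D_2$ are crossing. Looking at row $d$ alone shows that
$$\operatorname{dist}(a_d+kB_0,\ a_{d'}+kB_0)\ge\rho_{2k}\qquad(d\ne d'). \tag{11}$$

Let $\|\cdot\|_2$ be the continuous norm that $V$ inherits from $\ell^2(\Gamma)\oplus_2H$. Let $J:V\to V^*$ be the bounded linear map given by its inner product. By (11), each $Z_k$ is closed in $(V,\|\cdot\|_2)$.

*Step 2: a Lipschitz map detecting $D_2$.* For $t\ge0$ and $m\ge1$ put $\psi_m(t):=\min\{1,mt\}-\min\{1,(m-1)t\}$. These functions are Lipschitz with values in $[0,1]$. Their sum is $0$ at $t=0$ and $1$ for $t>0$.

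Enumerate the functions $\psi_m(\operatorname{dist}_2(\cdot,Z_k))$, for $m,k\ge1$, as $g_1,g_2,\dots$, with Lipschitz constants $c_j\ge1$ for $\|\cdot\|_2$. Choose positive integers $n_j$ with $\sum_jc_j^2/n_j\le1$. Let $u(v)$ be the sequence that lists, for each $j$, $n_j$ copies of $g_j(v)/n_j$. Then $u$ maps $V$ into $\ell^2$, and
$$\|u(v)-u(v')\|_2\le\|v-v'\|_2,\qquad\|u(v)\|_1=\#\{k\mid v\notin Z_k\}.$$
Since the sets $Z_k$ increase, $u(v)\in\ell^1$ exactly when $v\in D_2$.

*Step 3: the operator.* Here we use the mechanism of [23, 6]. Define $L:\ell^1(\mathbb N^2)\to c_0(\mathbb N^2)$ and the surjection $\Sigma:\ell^1(\mathbb N^2)\to\ell^1$ by
$$(Lb)_{ij}:=b_{ij}+2\sum_{k>j}b_{ik},\qquad(\Sigma b)_i:=\sum_jb_{ij}.$$
Direct expansion gives
$$\langle Lb,b'\rangle+\langle Lb',b\rangle=2\,(\Sigma b,\Sigma b')_{\ell^2}. \tag{12}$$
The vectors $e_{ij}-e_{i,j+1}$ lie in $\ker\Sigma$, and $L$ sends them to $-(e_{ij}+e_{i,j+1})$. An element of $c_0(\mathbb N^2)$ annihilating the former is constant on rows. An element of $\ell^1(\mathbb N^2)$ annihilating the latter has constant modulus on rows. Hence
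$$\ker\Sigma\text{ separates the points of }c_0(\mathbb N^2),\quad\text{and}\quad L(\ker\Sigma)\text{ is dense in }c_0(\mathbb N^2). \tag{13}$$

Let $X:=V\oplus c_0(\mathbb N^2)$ with the sum norm, let $A((d,h),x):=Qd$, and put
$$T:=\big\{\big((v,-Lb),(Jv,b)\big)\ \big|\ v\in V,\ b\in\ell^1(\mathbb N^2),\ \Sigma b=u(v)\big\}.$$
By (12), two points of $T$ satisfy $q(w-w')=\|v-v'\|_2^2-\|u(v)-u(v')\|_2^2\ge0$.

The domain of $T$ projects onto $D_2$, and its fibres are translates of $L(\ker\Sigma)$. So $A(\operatorname{dom}T)=D$, and $\operatorname{dom}T$ is crossing by (13) and Lemma 14. By (11), a subset of $H$ of density at most $\lambda$ meets $a_d+kB_0$ for at most $\lambda$ values of $d$. Taking the union over $k$ proves (10).

*Step 4: maximality.* Let $((v_0,x_0),(v^*,b_0))$ be related to $T$. In a point of $T$ we may replace $b$ by $b+tb'$, with $b'\in\ker\Sigma$ and $t\in\mathbb R$. By (12) this changes the monotonicity product by $-t\langle x_0+Lb_0,b'\rangle$. So this coefficient vanishes, and $x_0=-Lb_0$ by (13). The relation now reads
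$$\langle v_0-v,v^*-Jv\rangle\ge\|\Sigma b_0-u(v)\|_2^2\qquad(v\in D_2).$$
By density it holds for all $v\in V$. Taking $v=v_0$ gives $\Sigma b_0=u(v_0)$. Taking $v=v_0-tv'$, dividing by $t$ and letting $t\downarrow0$ gives $v^*=Jv_0$. Hence the point belongs to $T$.

*Step 5: condition (8).* Let $p=(v_0,x_0)$ and $\varepsilon>0$. Choose $v\in D_2$ with $\|v-v_0\|<\varepsilon/2$ and $\langle v-v_0,Jv\rangle<\varepsilon/2$. We need $b$ with $\Sigma b=u(v)$ such that
$$\|Lb+x_0\|<\varepsilon/2\qquad\text{and}\qquad f(b):=-\langle Lb+x_0,b\rangle<\varepsilon/2 .$$
By (13) the norm can be made arbitrarily small, and by (12) we have $f(b)=-\|u(v)\|_2^2-\langle x_0,b\rangle$.

Suppose first that $\langle x_0,\cdot\rangle$ is unbounded on $\{b'\in\ker\Sigma\mid\|Lb'\|\le1\}$. Start from $b$ with $\|Lb+x_0\|<\varepsilon/4$, and add $b'\in\ker\Sigma$ with $\|Lb'\|<\varepsilon/4$ and $\langle x_0,b'\rangle$ large.

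Otherwise the Hahn–Banach theorem and (12) give $b_0\in\ell^1(\mathbb N^2)$ with
$$\langle x_0,b'\rangle=\langle Lb',b_0\rangle=-\langle Lb_0,b'\rangle\qquad(b'\in\ker\Sigma).$$
Then $x_0=-Lb_0$ by (13), and
$$f(b)=-\|\Sigma(b-b_0)\|_2^2-\langle Lb+x_0,b_0\rangle\le\|Lb+x_0\|\,\|b_0\| .$$
So (8) holds in both cases, and Proposition 16 gives property (R). ∎

## 6 Conditions for Reduction of the Sum Theorem

We first show that (R) need not descend to small subspaces. The result applies, for example, to $\lambda=\aleph_0$ and to $\lambda=2^{\aleph_0}$ without any additional axiom.

**Theorem 18** *Suppose $\lambda$ is infinite and $\lambda^+$ is not $\omega_1$-strongly compact; this holds whenever there is no measurable cardinal $\le\lambda$. Then there are a Banach space $X$, a maximal monotone operator $T$ on $X$ with property (R), and points $x_+,x_-\in X$ with the following property. Every closed subspace $Y$ of density at most $\lambda$ containing $x_\pm$ has a closed half-space $K$ such that*
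$$\operatorname{dom}T_Y\cap\operatorname{int}_YK\ne\emptyset\qquad\text{and}\qquad T_Y+N_K\text{ is not maximal.}$$

**Proof.** If there is no measurable cardinal $\le\lambda$, then $\lambda^+$ carries no nonprincipal countably complete ultrafilter. The subsets of $\lambda^+$ whose complement has size at most $\lambda$ then form a $\lambda^+$-complete filter that lies in no countably complete ultrafilter. This justifies the remark in the statement.

In general, let $\mathcal G$ be a $\lambda^+$-complete filter on a set $I$ that lies in no countably complete ultrafilter. By Lemma 15 we may apply Proposition 17 to $D_{\mathcal G}$. Choose $x_\pm\in\operatorname{dom}T$ such that $Ax_\pm$ are the constant functions $\pm1$.

Let $Y$ be as in the statement. By (10) and $\lambda^+$-completeness there is $i\in I$ such that the functional $g(y):=(Ay)(i)$ has no zero on $\operatorname{dom}T_Y$. Put $K:=\{y\in Y\mid g(y)\le0\}$. Then $x_-$ is an interior point of $K$. As $\operatorname{dom}T_Y$ misses the boundary of $K$,
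$$T_Y+N_K=T_Y\cap(K\times Y^*).$$
This is a proper subset of the monotone operator $T_Y$, because $x_+\notin K$. ∎

**Remark 19** To rule out separable reduction of (R), a small space suffices. Take $W=D=\mathbb R$ and $Q$ the identity in Proposition 17. Then $X$ is isomorphic to $\ell^2(\mathbb R)\oplus c_0$. Choose $x_\pm\in\operatorname{dom}T$ with $Ax_\pm=\pm1$. If $Y$ contains $x_\pm$ and has density less than $2^{\aleph_0}$, then by (10) the set $A(\operatorname{dom}T_Y)$ omits some $t\in(-1,1)$. The half-space $\{y\in Y\mid Ay\le t\}$ then serves as $K$.

For the converse we need a name for a failure of (R) on a subspace. Fix a maximal monotone $T$ on $X$ and points $p\in X$ and $y_0\in\operatorname{dom}T$. Call a closed subspace $Y$ *bad for $(p,y_0)$* if it contains $p$ and $y_0$ and carries a maximal monotone operator $M^Y$ such that
$$y_0\in\operatorname{int}_Y\operatorname{dom}M^Y\qquad\text{and}\qquad\langle y-p,y^*\rangle>0\quad\text{for all }(y,y^*)\in T_Y+M^Y. \tag{14}$$

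**Proposition 20** *Suppose $\lambda$ is infinite, $\lambda^+$ is $\omega_1$-strongly compact, and $T$ has property (R). Then for each $p\in X$ and $y_0\in\operatorname{dom}T$ there is a set $N(p,y_0)\subseteq X$, of cardinality at most $\lambda$, that lies in no subspace bad for $(p,y_0)$.*

**Proof.** Suppose not. Then the sets $\{Y\text{ bad}\mid N\subseteq Y\}$, for $|N|\le\lambda$, generate a $\lambda^+$-complete filter on the set of bad subspaces. Extend it to a countably complete ultrafilter, and let "almost all" refer to this ultrafilter. Choose $M^Y$ as in (14) for each bad $Y$.

Every finite-dimensional subspace lies in almost all $Y$. Also, a function of $Y$ with values in a set of cardinality at most $2^{\aleph_0}$ is almost everywhere constant, as one sees by embedding that set in $\{0,1\}^{\mathbb N}$.

Let $G$ be a finite-dimensional subspace containing $y_0$. For $Y\supseteq G$, the compression $(M^Y)_G$ is maximal by Theorem 2(3), and hence closed. There are at most $2^{\aleph_0}$ closed subsets of $G\times G^*$. So $(M^Y)_G$ equals one fixed maximal monotone operator $K_G$ for almost all $Y$. Define
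$$M:=\{(x,x^*)\mid(x,x^*|_G)\in K_G\text{ for every finite-dimensional }G\ni x,y_0\}.$$
This operator is monotone.

We claim that $M_G=K_G$ whenever $y_0\in G$. One inclusion is immediate. For the other, let $(x,g^*)\in K_G$, and for almost all $Y$ choose $m_Y^*\in M^Y(x)$ extending $g^*$. The norm $\|m_Y^*\|$ is almost everywhere constant, and so is $\langle x',m_Y^*\rangle$ for each $x'\in X$. These constants define a functional $x^*\in X^*$. On any given finite-dimensional subspace, $x^*$ agrees with almost all $m_Y^*$. Hence $(x,x^*)\in M$ and $x^*|_G=g^*$, which proves the claim.

If $(x,x^*)$ is related to $M$, then for each $G\ni x,y_0$ the point $(x,x^*|_G)$ is related to $K_G$ and so belongs to it. Thus $M$ is maximal.

There is $r>0$ such that, for almost all $Y$, the set $\operatorname{dom}M^Y$ contains the ball of radius $r$ about $y_0$ in $Y$. By the claim, $\operatorname{dom}M$ contains the corresponding ball in $X$. So $T$ and $M$ satisfy (1).

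Finally let $a^*\in T(y)$ and $m^*\in M(y)$. Put $G:=\operatorname{span}\{y,y_0,p\}$ and choose a bad $Y\supseteq G$ with $(M^Y)_G=K_G$. Some element of $M^Y(y)$ agrees with $m^*$ on $G$, so (14) gives $\langle y-p,a^*+m^*\rangle>0$. Therefore $(p,0)$ is related to $T+M$ and does not belong to it. This contradicts property (R). ∎

Combining the two directions gives the second main result.

**Theorem 21 (Reduction of the Sum Theorem)** *Suppose $\lambda$ is an infinite cardinal with $\lambda^{\aleph_0}=\lambda$. The following are equivalent.*

1. *Whenever $T$ is a maximal monotone operator with property (R) on a Banach space $X$, every subset of $X$ of cardinality at most $\lambda$ lies in a closed subspace $Y$ of density at most $\lambda$ such that $T_Y$ is maximal monotone and has property (R).*
2. *The same holds for subsets consisting of two points.*
3. *$\lambda^+$ is $\omega_1$-strongly compact.*

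**Proof.** Clearly 1 implies 2, and 2 implies 3 by Theorem 18.

Assume 3. A subspace of density at most $\lambda$ has cardinality at most $\lambda$. By Lemma 5 and Proposition 20 we can therefore build an increasing chain $(Y_\beta)_{\beta<\omega_1}$ of subspaces of density at most $\lambda$, all reflecting for one fixed sequence containing the characteristic function of $T$. We arrange that $Y_0$ contains the given set and that
$$N(p,y_0)\subseteq Y_{\beta+1}\qquad\text{for all }p\in Y_\beta\text{ and }y_0\in Y_\beta\cap\operatorname{dom}T .$$
The union $Y$ is closed, since every sequence in it lies in some $Y_\beta$. It has density at most $\lambda$, and it reflects $T$ by Lemma 5. By Proposition 7, $T_Y$ is maximal.

Suppose $T_Y$ fails (R). By Theorem 2(2) there are a maximal monotone $M$ on $Y$, a point $y_0\in\operatorname{dom}T_Y\cap\operatorname{int}_Y\operatorname{dom}M$, and $(p,p^*)\in Y\times Y^*$ with
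$$\mathcal F_{T_Y+M}(p,p^*)<\langle p,p^*\rangle .$$
The operator $y\mapsto M(y)-p^*$ then satisfies (14), so $Y$ is bad for $(p,y_0)$. This is impossible, because $N(p,y_0)\subseteq Y$. ∎

**Corollary 22** *There is an infinite cardinal $\lambda$ for which statement 2 of Theorem 21 holds if and only if an $\omega_1$-strongly compact cardinal exists. In particular, there is such a $\lambda$ if a strongly compact cardinal exists, and there is none if no measurable cardinal exists.*

**Proof.** If statement 2 holds for an infinite $\lambda$, then $\lambda^+$ is $\omega_1$-strongly compact by Theorem 18. If $\kappa$ is $\omega_1$-strongly compact, apply Theorem 21 with $\lambda=\kappa^{\aleph_0}$. The assertion about measurable cardinals follows from Theorem 18. ∎
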